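# Estimating homophily in a directed network model when the node attributes are locally private

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing private estimators for the directed $\beta$-model with covariates protect the edges but use the node attributes in the clear. We determine the cost of protecting the attributes too, without a trusted curator. We assume bounded parameters and a nondegenerate design whose covariates are match indicators or absolute differences. The network on $n$ nodes is either public or randomized at a fixed privacy level.

For an attribute budget $n^{-1/4}\le\epsilon\le1$, the minimax error for the homophily parameter is $1/(n\epsilon^2)$, up to a factor $\sqrt{\log n}$. The lower bound covers fully interactive protocols, and the upper bound uses two rounds. By contrast, adding Laplace noise to a numerical attribute cannot give an error of smaller order than $1/(\epsilon\sqrt n)$.

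We also find the exact efficiency bound for regular estimators near zero homophily, for one covariate, independent attributes with a known law, and $n^{-1/4}\ll\epsilon\ll1$. The bound is determined by the cut norm of the centered covariate. It is attained when every node answers the same yes/no question.

## 1 Introduction

Links in a social network depend on how active each person is and on how similar two people are. The covariate-assisted $\beta$-model of Graham [1], and its directed version [2], separate these effects through node parameters and a homophily parameter $\gamma$. Fitting the model requires two kinds of sensitive data: the links, and attributes such as age or gender.

Privacy for the links is well studied. Karwa and Slavković [3] and Yan [4] estimated degree parameters from noisy degrees. Chang et al. [5] randomized individual edges, and Mandal and Nandy [6] obtained minimax bounds for degree parameters. Covariates were introduced by Yan [7] for undirected networks and by Luo, Qin and Xu [8] for directed ones. With bounded parameters and a fixed budget, Theorem 1 of [8] estimates $\gamma$ with error $O_p(\log n/n)$.

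The motivation of [8] names both edges and node covariates as private, but its guarantee concerns only edges. Its estimating equations use the exact covariates. We ask whether its rate survives when nobody is trusted with the attributes.

Existing methods suggest a large loss. Rutter, Liu and Rahimian [9] privately release descriptive indices of mixing by node attributes, which are different targets from $\gamma$. Locally private methods for pairwise statistics [10, 11] cannot in general beat $1/(\epsilon\sqrt n)$, the rate for a single mean. The obstacle is that noise in one attribute enters all $2(n-1)$ pairs containing that node, so it does not average out over pairs.

Our contributions, under the assumptions of Section 2.1, are as follows.

1. For a fixed edge privacy level, every interactive protocol has error at least of order $\min\{1/(n\epsilon^2),n^{-1/2}\}$ (Theorem 1).
2. For $\epsilon\ge n^{-1/4}$, a two-round protocol matches this bound up to $\sqrt{\log n}$ (Theorem 2). At fixed budgets its error is $O(\sqrt{\log n}/n)$, with both edges and attributes protected. Laplace noise on a numerical attribute cannot achieve this (Proposition 1).
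3. For one covariate, random attributes with a known law, $n^{-1/4}\ll\epsilon\ll1$ and $\gamma$ near zero, we find the smallest asymptotic variance of a regular estimator over all interactive protocols (Theorem 3).

Several ingredients come from earlier work. Removing node parameters with four-node configurations is due to [1, 12, 13]. Our first-round randomizer is a Gaussian form of the one in [14]. Letting users evaluate a first-round estimate at their own data appears in [15], and our correction has the form of a jackknife. Binary questions are known to be optimal at high privacy for independent samples [16], where an $L^1$ quantity replaces Fisher information [17]. For one-bit inputs, randomized response dominates interactive protocols [18]. The two-copy second-moment calculation is standard for block models [19].

Section 2 gives the model and the protocol, Section 3 the results, Section 4 two examples and Section 5 a discussion. All proofs are in the Appendix.

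## 2 Model and differential privacy

### 2.1 The directed $\beta$-model with covariates

Let $\mu(t)=e^t/(1+e^t)$. Given the attributes, the edge indicators $a_{ij}$, $i\ne j$, are independent with

$$
P(a_{ij}=1)=\mu_{ij}=\mu(\alpha_i+\beta_j+Z_{ij}^\top\gamma),\qquad Z_{ij}=z(x_i,x_j)\in\mathbb R^p. \tag{1}
$$

Node $i$ holds $x_i=(x_{i1},\dots,x_{ip})\in\mathcal X$. As in the data analysis of [8], each coordinate $t$ is of one of two types:

- *categorical:* $x_{it}$ lies in a fixed finite set with at least two elements, and $Z_{ijt}=2\cdot\mathbf 1\{x_{it}=x_{jt}\}-1$;
- *numerical:* $x_{it}\in[0,1]$ and $Z_{ijt}=|x_{it}-x_{jt}|$.

For an ordered tuple $I=(i,j,k,l)$ of distinct nodes, put

$$
D_I=Z_{ij}+Z_{kl}-Z_{il}-Z_{kj},
$$

and write $\operatorname{avg}_I$ for the average over all such tuples. Fix $M>0$ and $0<c_0\le1/2$. The parameter set $\Theta$ consists of all $(\alpha,\beta,\gamma,x)$ such that

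$$
\|\alpha\|_\infty,\ \|\beta\|_\infty,\ \|\gamma\|_\infty\le M,\qquad \lambda_{\min}\big(\operatorname{avg}_I D_ID_I^\top\big)\ge c_0. \tag{2}
$$

The second condition prevents the node parameters from absorbing the covariates. No other relation between attributes and node parameters is assumed.

We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|_q$ for $L^q$ norms. Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal X$, $M$ and $c_0$. Throughout, $n$ is sufficiently large and $0<\epsilon\le1$.

### 2.2 Differential privacy

Randomized response at level $t$ reports a bit correctly with probability $\mu(t)$ and flips it otherwise. The analyst receives every edge through independent randomized response at level $\epsilon_0\in(0,\infty]$. Put $\tau=\tanh(\epsilon_0/2)$ and code the report as

$$
\hat a_{ij}=\frac12\pm\frac1{2\tau},
$$

so that $E(\hat a_{ij}\mid a_{ij})=a_{ij}$. Anything computed from $\hat A=(\hat a_{ij})$ and the attributes is $\epsilon_0$-edge differentially private. The case $\tau=1$ is a public network.

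**Definition 1.** A *protocol* has finitely many steps. At each step the analyst chooses a node and a Markov kernel, using $\hat A$, public randomness and all earlier messages. That node applies the kernel to its attribute and publishes the result. The *transcript* $\mathcal T$ consists of the public randomness and the messages. The protocol is *$\epsilon$-private* if

$$
P(\mathcal T\in S\mid \hat A,x)\le e^\epsilon P(\mathcal T\in S\mid\hat A,x')
$$

for every $\hat A$, every measurable $S$, and all $x,x'$ that differ at one node.

A node may be queried many times, in an order chosen adaptively.

### 2.3 Estimation from privatized attributes

The protocol uses the following representation. For $m\in\mathbb N_0^p$ we use multi-index notation, with $|m|_1=\sum_tm_t$.

**Lemma 1.** There are a map $\phi:\mathcal X\to\ell^2$ of constant norm $c_\phi$ and tensors $f_m\in(\ell^2)^{\otimes4}$, with $|f_m|\le C^{1+|m|_1}$, such that

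$$
D_I^m=\langle f_m,\ \phi(x_i)\otimes\phi(x_j)\otimes\phi(x_k)\otimes\phi(x_l)\rangle .
$$

For $b\in[-M,M]^p$, the vector $D_Ie^{-D_I^\top b/2}$ is therefore represented by $f(b)$, whose $t$th coordinate is

$$
\sum_m\frac{(-b/2)^m}{m!}f_{m+e_t}. \tag{3}
$$

Here $e_t$ is the $t$th unit vector.

**Round 1.** Draw public independent standard Gaussian sequences $g_1,\dots,g_n$. Node $i$ applies randomized response at level $\epsilon/2$ to the sign of $\langle g_i,\phi(x_i)\rangle$ and sends the result $y_i\in\{-1,1\}$. Then

$$
\hat\phi_i=\frac{c_\phi\sqrt{\pi/2}}{\tanh(\epsilon/4)}\,y_ig_i
$$

is unbiased for $\phi(x_i)$. The analyst forms

$$
\hat G(b)=\operatorname{avg}_I\ \hat a_{ij}\hat a_{kl}(1-\hat a_{il})(1-\hat a_{kj})\,\langle f(b),\hat\phi_i\otimes\hat\phi_j\otimes\hat\phi_k\otimes\hat\phi_l\rangle \tag{4}
$$

and takes a minimizer $\check\gamma$ of $|\hat G(b)|$ over $[-M,M]^p$. The pairings are defined term by term through (3). Up to signs they are Gaussian series with square-summable coefficients, so they converge almost surely and in every $L^q$.

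**Round 2.** Let $R_v(b)$ be the average of the summands of (4) over the tuples containing $v$, with $\hat\phi_v$ replaced by the true $\phi(x_v)$. Node $v$ can compute this quantity. It clips each coordinate of $R_v(\check\gamma)$ to $[-B,B]$, where

$$
B=\frac{C_1\sqrt{\log n}}{\tau\epsilon\sqrt n}
$$

and $C_1$ is a sufficiently large constant. It adds independent Laplace noise of scale $4pB/\epsilon$ to each coordinate and sends the result $\tilde R_v$.

The estimator is

$$
\hat\gamma\in\arg\min_{b\in[-M,M]^p}\Big|\hat G(b)+4\Big\{\frac1n\sum_v\tilde R_v-\hat G(\check\gamma)\Big\}\Big|. \tag{5}
$$

Each round spends $\epsilon/2$, so the protocol is $\epsilon$-private on every input.

The correction in (5) cancels all terms that involve only the first-round noise of a single node. It can be released accurately because each $R_v(\gamma)$ has mean zero under the model. This permits a small clipping level and hence little added noise.

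## 3 Principal results

Define the minimax error

$$
\mathcal R_n=\inf\ \sup_\Theta\ \big(E|\hat\gamma-\gamma|^2\big)^{1/2},
$$

where the infimum is over all $\epsilon$-private protocols and all estimators based on $(\hat A,\mathcal T)$.

### 3.1 Rates of convergence

Let $\nu$ be a law on $\mathcal X$. Call a kernel *admissible* if $k(x,x')=\pm\langle\psi(x),\psi(x')\rangle$, where $\psi$ is a bounded measurable map into a separable Hilbert space and $\int\psi\,d\nu=0$. Its cut norm is

$$
\kappa=\sup_S\Big|\int_{S\times S}k\,d\nu\,d\nu\Big|=\sup_S\Big|\int_S\psi\,d\nu\Big|^2. \tag{6}
$$

The lower bounds in Theorems 1 and 3 rest on two inequalities for interactive protocols.

**Lemma 2.** Hold $\hat A$ fixed, let $x_1,\dots,x_n$ be independent with law $\nu$, and run any $\epsilon$-private protocol.

(i) Obtain $x'$ from $x$ by independently keeping each $x_i$ with probability $\varrho=(e^\epsilon-1)^2/4$ and otherwise redrawing it from $\nu$. For every bounded measurable $F$,

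$$
E\big\{E(F(x)\mid\mathcal T)^2\big\}\le E\{F(x)F(x')\}.
$$

(ii) If $k$ is admissible and $H=\sum_{i<j}W_{ij}k(x_i,x_j)$ for real numbers $W_{ij}$, then

$$
E\big\{E(H\mid\mathcal T)^2\big\}\le(e^\epsilon-1)^4\kappa^2\sum_{i<j}W_{ij}^2 .
$$

**Theorem 1.** For all $\epsilon,\tau\in(0,1]$,

$$
\mathcal R_n\ge c\min\Big\{\frac1{n\tau\epsilon^2},\ \frac1{\tau\sqrt n},\ 1\Big\}.
$$

**Theorem 2.** If $n\tau^3\epsilon^2\ge(\log n)^3$, the estimator (5) satisfies

$$
\sup_\Theta\big(E|\hat\gamma-\gamma|^2\big)^{1/2}\le\frac{C\sqrt{\log n}}{n\tau\epsilon^2}.
$$

**Remark 1.** When also $\epsilon\ge n^{-1/4}$, the two bounds agree up to $\sqrt{\log n}$. The costs of edge and attribute privacy then multiply. Theorem 1 with $\tau=1$ also covers any curator who sees the whole network but learns the attributes through a private protocol.

The next result shows that simply extending the Laplace mechanism to the attributes loses a polynomial factor.

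**Proposition 1.** Suppose the first attribute is numerical and is released only as $x_{i1}$ plus independent Laplace noise of scale $1/\epsilon$. Even if the network and all other attributes are public, every estimator has worst-case root mean squared error over $\Theta$ at least $c\min\{1/(\epsilon\sqrt n),1\}$.

The change of regime at $\epsilon=n^{-1/4}$ in Theorem 1 cannot be removed in general.

**Proposition 2.** If $p=1$ and the attribute is categorical with two values, an estimator based on $\hat A$ alone has root mean squared error at most $C/(\tau\sqrt n)$ on $\Theta$.

### 3.2 Asymptotic normality and the efficiency bound

Let $p=1$ and fix $\tau$. Let the attributes be independent with a fixed, known law $\nu$ that is not a point mass. Constants in this setting may also depend on $\tau$ and $\nu$. Put

$$
\bar z(x)=\int z(x,\cdot)\,d\nu,\qquad z_0=\int\bar z\,d\nu,\qquad k(x,x')=z(x,x')-\bar z(x)-\bar z(x')+z_0 .
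$$

This kernel is admissible. For a categorical attribute take the plus sign and $\psi(x)=\sqrt2\,(\mathbf 1\{x=a\}-\nu\{a\})_a$. For a numerical attribute take the minus sign and $\psi(x)(t)=\sqrt2\,(\mathbf 1\{x\le t\}-\nu[0,t])$ in $L^2[0,1]$. In both cases $\kappa>0$.

Fix nonrandom $\alpha^\circ,\beta^\circ\in[-M,M]^n$ and write $\theta_{ij}=\alpha_i^\circ+\beta_j^\circ$. Define

$$
V(t)=\frac1{4\tau^2}-\Big(\mu(t)-\frac12\Big)^2,\qquad \mathcal I_n=\sum_{i\ne j}\frac{\mu'(\theta_{ij})^2}{V(\theta_{ij})},\qquad r_n=\kappa\epsilon^2\sqrt{\mathcal I_n}.
$$

Note that $\mathcal I_n\asymp n^2$. For $h\in\mathbb R$ and bounded measurable $u$, let $P_{h,u}$ be model (1) with

$$
\gamma=h/r_n,\qquad\alpha_i=\alpha_i^\circ+\gamma u(x_i),\qquad\beta_j=\beta_j^\circ+\gamma u(x_j).
$$

The nuisance function $u$ allows the node parameters to depend on the attributes. An estimator $\hat\gamma$ is *regular* if $r_n(\hat\gamma-\gamma)$ has the same limit law under every $P_{h,u}$.

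The *one-question estimator* is defined as follows. Choose sets $S_n$ such that $\kappa_n=\int_{S_n\times S_n}k\,d\nu\,d\nu$ satisfies $|\kappa_n|\to\kappa$. Each node reports whether $x_i\in S_n$ by randomized response at level $\epsilon$, coded as $y_i=\pm1$. Put

$$
\hat s_i=\frac12+\frac{y_i}{2\tanh(\epsilon/2)}-\nu(S_n).
$$

Let $(\hat\alpha,\hat\beta)$ maximize

$$
\sum_{i\ne j}\big\{\hat a_{ij}(\alpha_i+\beta_j)-\log(1+e^{\alpha_i+\beta_j})\big\}
$$

over $[-M,M]^{2n}$. Write $\hat\theta_{ij}=\hat\alpha_i+\hat\beta_j$, and let $\hat{\mathcal I}_n$ be the plug-in value of $\mathcal I_n$. With $\ell(a,t)=\mu'(t)(a-\mu(t))/V(t)$, set

$$
\hat\gamma_*=\frac1{\kappa_n\hat{\mathcal I}_n}\sum_{i\ne j}\hat s_i\hat s_j\,\ell(\hat a_{ij},\hat\theta_{ij}). \tag{7}
$$

**Theorem 3.** In this setting, suppose $\epsilon\to0$ and $n\epsilon^4\to\infty$.

(i) For any $\epsilon$-private protocols and any regular estimator, the limit law of $r_n(\hat\gamma-\gamma)$ has variance at least one, possibly infinite. This holds even if $\alpha^\circ$ and $\beta^\circ$ are known.

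(ii) Under every $P_{h,u}$, $r_n(\hat\gamma_*-\gamma)$ converges in law to $N(0,1)$.

**Remark 2.** The efficiency bound is thus $(\kappa^2\epsilon^4\mathcal I_n)^{-1}$. In this regime, repeated queries and questions tailored to a node's position in the network do not improve even the leading constant.

## 4 Two examples

Take $u=-\bar z+z_0/2$, so that the log-odds are $\theta_{ij}+\gamma k(x_i,x_j)$. If the attributes are observed, the Fisher information at $\gamma=0$ is $\|k\|_2^2\mathcal I_n$. In the setting of Theorem 3, attribute privacy therefore multiplies the standard error bound by $\|k\|_2/(\kappa\epsilon^2)$.

| Attribute | $\Vert k\Vert_2$ | $\kappa$ | Optimal question | Multiplier |
|---|---|---|---|---|
| $L$ equally likely categories, $L$ even | $2\sqrt{L-1}/L$ | $1/(2L)$ | Is it in a fixed half of the categories? | $4\sqrt{L-1}/\epsilon^2$ |
| Uniform on $[0,1]$ | $\sqrt{2/45}$ | $1/24$ | Is it below the median? | $\approx5.06/\epsilon^2$ |

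To verify the values of $\kappa$, let $s=\nu(S)$. In the first row, $|\int_S\psi\,d\nu|^2=2s(1-s)/L$.

In the second row it equals $2\int_0^1J(t)^2dt$, where $J(t)=\nu(S\cap[0,t])-st$. The function $J$ vanishes at $0$ and $1$ and has slopes in $[-s,1-s]$. On an excursion of length $a$, $|J|$ lies below a triangle of height $as(1-s)$. Hence $2\int J^2\le2s^2(1-s)^2/3\le1/24$, with equality for $S=[0,1/2]$.

## 5 Discussion

At fixed budgets and bounded parameters, the rate for $\gamma$ in [8] survives local protection of both edges and attributes. As the attribute budget decreases to $n^{-1/4}$, the error must grow like $\epsilon^{-2}$.

Several questions remain. Theorems 1 and 2 differ by $\sqrt{\log n}$, and we have not shown that two rounds are necessary. Below $\epsilon=n^{-1/4}$ we have matching bounds only for one binary attribute. The exact constant concerns $\gamma$ near zero, and all results concern dense networks.

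Definition 1 limits what a node's messages add to the information in the network. It does not prevent a strongly homophilous network from being informative about attributes by itself.

## Appendix: proofs

### A.1 Proof of Lemma 1

Place each attribute coordinate on the circle $\mathbb R/2\mathbb Z$, with categories at distinct points. Let $\mathcal H_d$ be the space of real functions on the $d$-dimensional torus with finite norm

$$
|f|^2=\sum_{r\in\mathbb Z^d}w(r)|\hat f(r)|^2,\qquad w(r)=\prod_{t=1}^d(1+|r_t|)^{4/3},
$$

where $\hat f(r)$ are the Fourier coefficients. Let $\phi(x)$ list the values at $x$ of an orthonormal basis of $\mathcal H_p$. Then $|\phi(x)|^2=\sum_r1/w(r)$ is finite and constant. Also $\mathcal H_{4p}=\mathcal H_p^{\otimes4}$, and evaluation in this space is pairing with the tensor product of the four values of $\phi$.

In one dimension, splitting the sum at $|r'|=|r|/2$ gives $\sum_{r'}\{w(r')w(r-r')\}^{-1}\le C/w(r)$. The bound extends to $d$ dimensions by taking products. Cauchy–Schwarz gives

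$$
w(r)|\widehat{fg}(r)|^2\le C\sum_{r'}w(r')|\hat f(r')|^2\,w(r-r')|\hat g(r-r')|^2 .
$$

Summing over $r$ yields $|fg|\le C|f||g|$.

A match indicator on finitely many points extends to a smooth function. On $[0,1]^2$, the function $|x-x'|$ equals the periodic triangle wave in $x-x'$. Its Fourier coefficients are supported on the pairs $(r,-r)$ and are $O(r^{-2})$. It belongs to $\mathcal H_2$ because $\sum_{r\ge1}r^{8/3-4}<\infty$.

Thus each coordinate of $D_I$ extends to an element of $\mathcal H_{4p}$. The product inequality gives the bound on $f_m$. ∎

### A.2 Proof of Lemma 2

Each message multiplies the likelihood by a function of one attribute. After any number of steps, the posterior of $x$ is therefore a product $\bigotimes_i(f_i\nu)$. Initially $f_i=1$. Each step changes one $f_i$, whose index is determined by the past, by an increment of conditional mean zero.

Every initial segment of the transcript is $\epsilon$-private, so $\operatorname{ess\,sup}f_i\le e^\epsilon\operatorname{ess\,inf}f_i$ almost surely. Since $\int f_i\,d\nu=1$, the values of $f_i$ lie in an interval of length at most $e^\epsilon-1$.

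(i) It follows that $\|f_i-1\|_2^2\le\varrho$. Let $\Pi$ be the projection of $L^2(\nu)$ onto the mean-zero functions, and let $f\otimes f$ denote the operator $g\mapsto\langle f,g\rangle f$. Define

$$
K(f)=f\otimes f+(\varrho-\|f-1\|_2^2)\Pi,\qquad \Phi=\Big\langle F,\Big(\bigotimes_iK(f_i)\Big)F\Big\rangle .
$$

Since $K(f_i)\succeq f_i\otimes f_i\succeq0$, the final value of $\Phi$ is at least $E(F\mid\mathcal T)^2$.

An increment $d$ of $f_i$ has conditional mean zero and satisfies $\Pi d=d$. Conditionally on the past,

$$
EK(f_i+d)-K(f_i)=E\big(d\otimes d-\|d\|_2^2\,\Pi\big)\preceq0 .
$$

The other tensor factors are positive semidefinite, so $\Phi$ is a supermartingale. Finally, $K(1)=1\otimes1+\varrho\Pi$ is the Markov operator that keeps a point with probability $\varrho$ and otherwise redraws it. The initial value of $\Phi$ is therefore $EF(x)F(x')$.

(ii) Put $m_i=\int\psi f_i\,d\nu$ and $R=(e^\epsilon-1)\sqrt\kappa$. Write $f_i-\operatorname{ess\,inf}f_i$ as an integral of indicators of its level sets. Since $\int\psi\,d\nu=0$, (6) gives $|m_i|\le R$.

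Extend $W$ symmetrically with zero diagonal, and set $c_i=R^2-|m_i|^2\ge0$ and $h_i=\sum_jW_{ij}m_j$. Consider

$$
\Phi=\Big(\sum_{i<j}W_{ij}\langle m_i,m_j\rangle\Big)^2+\sum_ic_i|h_i|^2+\sum_{i<j}W_{ij}^2c_ic_j .
$$

Its final value is at least $E(H\mid\mathcal T)^2$, and its initial value is $R^4\sum_{i<j}W_{ij}^2$.

If only $m_i$ changes, by $d$, then $\Phi$ changes by a term linear in $d$ plus

$$
\langle d,h_i\rangle^2-|d|^2|h_i|^2+\sum_{j}c_jW_{ij}^2|d|^2-\sum_jW_{ij}^2c_j|d|^2\le0 .
$$

The linear term has conditional mean zero. So $\Phi$ is again a supermartingale. ∎

### A.3 A bound on the likelihood ratio

**Lemma 3.** Under $P_0$, let $x\sim\nu^n$ be independent of $\hat A$, and let $\hat A$ have independent entries with standardized versions $\xi_{ij}$. Let $k$ be admissible, and suppose the law $P_1$ has density

$$
F=\prod_{i\ne j}\{1+\lambda_{ij}\xi_{ij}k(x_i,x_j)\}
$$

with respect to $P_0$, where $|\lambda_{ij}|\le\lambda$. Run the same $\epsilon$-private protocol under both laws, and let $L$ be the likelihood ratio of $(\hat A,\mathcal T)$. If $\eta=\lambda^2(n^2\epsilon^4+n)\le c$, then

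$$
\|L-1\|_{L^2(P_0)}\le(e^\epsilon-1)^2\kappa\Big(\sum_{i\ne j}\lambda_{ij}^2\Big)^{1/2}+C\eta .
$$

Here $c$ and $C$ depend only on $\sup|k|$.

*Proof.* We have $L=E_0(F\mid\hat A,\mathcal T)$. Write $F=1+H+F_2$, where $H$ is the part linear in $\xi$. Apply Lemma 2(ii) conditionally on $\hat A$, with $W_{ij}=\lambda_{ij}\xi_{ij}+\lambda_{ji}\xi_{ji}$. Since $E_0\sum_{i<j}W_{ij}^2=\sum_{i\ne j}\lambda_{ij}^2$, this gives the first term of the bound.

For $F_2$, put

$$
t_{ij}=\lambda_{ij}^2k(x_i,x_j)k(x_i',x_j'),\qquad Q=\sum_{i\ne j}t_{ij}.
$$

We have $|t_{ij}|\le1$ when $c$ is small. Lemma 2(i) and the orthonormality of products of distinct $\xi_{ij}$ give

$$
E_0\{E_0(F_2\mid\hat A,\mathcal T)^2\}\le E\Big\{\prod_{i\ne j}(1+t_{ij})-1-Q\Big\}\le E(e^Q-1-Q). \tag{8}
$$

Take the Hoeffding decomposition of $t_{ij}$ in the independent pairs $(x_i,x_i')$ and $(x_j,x_j')$. Because $k$ is centered, the mean is $O(\lambda^2\varrho^2)$, the one-variable terms are $O(\lambda^2\varrho)$, and the degenerate term is $O(\lambda^2)$.

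Martingale differences satisfy $\|\sum d_j\|_q^2\le(q-1)\sum\|d_j\|_q^2$ for $q\ge2$ [20]. Apply this once to the one-variable terms. Apply it twice to the degenerate terms, first in the larger index and then in the smaller. Since $\varrho\le\epsilon^2$, we obtain

$$
\|Q\|_q\le C\lambda^2\big(n^2\varrho^2+\sqrt q\,n^{3/2}\varrho+qn\big)\le Cq\eta .
$$

Thus (8) is at most $\sum_{q\ge2}(Cq\eta)^q/q!$, which is $O(\eta^2)$ for small $\eta$. ∎

### A.4 Proof of Theorem 1

Choose two values for each attribute coordinate, using $0$ and $1$ for numerical ones. Let $\nu$ be uniform on the resulting $2^p$ points. Under $\nu^n$, the matrix $\operatorname{avg}_ID_ID_I^\top$ converges in probability to a diagonal matrix with entries $4$ (categorical) or $1$ (numerical). Hence the design condition in (2) holds with probability tending to one.

Code the first coordinate as $s_i=\pm1$, so that $Z_{ij1}$ is $s_is_j$ or $(1-s_is_j)/2$. Compare the zero parameter with $\gamma=(g,0,\dots,0)$ and $\beta=0$. In the alternative take $\alpha=0$ in the categorical case and $\alpha_i=-g/2$ in the numerical case. The log-odds are then $c'gs_is_j$, with $c'\in\{1,-1/2\}$.

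The likelihood ratio has exactly the form in Lemma 3, with $k(x_i,x_j)=s_is_j$ and $\lambda_{ij}=\tau\tanh(c'g/2)$. Let $g$ be a small constant times the minimum in the theorem. Lemma 3 then bounds the total variation distance between the two laws of $(\hat A,\mathcal T)$ by $1/4$.

The two probabilities of the event $|\hat\gamma-\gamma|\ge g/2$ therefore sum to at least $3/4$. Discarding attribute vectors that violate (2) costs $o(1)$. So this event has probability at least $1/4$ at some point of $\Theta$. ∎

### A.5 Proof of Theorem 2

We use a standard form of hypercontractivity and include its derivation from the Gaussian case.

**Lemma 4.** Let $Y_1,\dots,Y_N$ be independent centered random sequences with $\|\langle v,Y_a\rangle\|_q\le K\sqrt q\,|v|$ for all $v\in\ell^2$ and $q\ge2$. For even $q$ and square-summable tensors $v_J$,

$$
\Big\|\sum_{J\subseteq\{1,\dots,N\}}\Big\langle v_J,\bigotimes_{a\in J}Y_a\Big\rangle\Big\|_q^2\le\sum_J(CK^2q)^{\#J}|v_J|^2 .
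$$

*Proof.* By approximation, it suffices to treat finitely supported tensors. Let $Y_a'$ be an independent copy of $Y_a$ and let $g$ be standard normal. Jensen's inequality, comparison of even moments and Gaussian hypercontractivity [21] give, for real $t$,

$$
\|t+\langle v,Y_a\rangle\|_q^2\le\|t+\langle v,Y_a-Y_a'\rangle\|_q^2\le\|t+CK|v|g\|_q^2\le t^2+C^2K^2q|v|^2 .
$$

Write the polynomial as $P_0+\sum_rP_rY_{N,r}$, where $P_0$ and the $P_r$ do not involve $Y_N$. By conditioning and Minkowski's inequality, its squared $L^q$ norm is at most $\|P_0\|_q^2+C^2K^2q\sum_r\|P_r\|_q^2$. Induction on $N$ completes the proof. ∎

Fix a point of $\Theta$ and put

$$
\delta=\frac1{\epsilon\sqrt n},\qquad\sigma=\frac\delta\tau .
$$

The target rate is $\delta\sigma\sqrt{\log n}$. For even $q\le\log n+2$, the hypothesis of the theorem gives

$$
q^3\sigma^2\le C\tau. \tag{9}
$$

**Step 1: means.** The edge product in (4) has expectation $\omega_Ie^{D_I^\top\gamma/2}$. Here $\omega_I\ge c$ is the product of $\sqrt{\mu_e(1-\mu_e)}$ over the four edges $e$ of the tuple. Swapping $j$ and $l$ preserves $\omega_I$ and changes the sign of $D_I$. Hence

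$$
G(b):=E\hat G(b)=\operatorname{avg}_I\ \omega_ID_I\sinh\{D_I^\top(\gamma-b)/2\}.
$$

Taking the inner product with $\gamma-b$ and using (2), we get, for a constant $c_1>0$,

$$
G(\gamma)=0,\qquad|G(b)|\ge c_1|b-\gamma|. \tag{10}
$$

The set of tuples containing $v$ is also invariant under the swap, so

$$
|ER_v(b)|\le C|b-\gamma|. \tag{11}
$$

Define

$$
\tilde G(b)=\frac4n\sum_vR_v(b)-3\hat G(b).
$$

Its mean is also $G(b)$.

**Step 2: fluctuations of $\hat G$ and $\tilde G$.** First replace $f(b)$ by a single tensor of norm at most one. Write

$$
\hat a_e=\mu_e+\xi_e/\tau,\qquad\hat\phi_i=\phi(x_i)+\zeta_i/\epsilon.
$$

The $\xi_e$ and $\zeta_i$ are independent and centered, and $|\xi_e|\le1$. They satisfy the hypothesis of Lemma 4 with constant $K$, because $|\langle v,\hat\phi_i\rangle|\le C|\langle v,g_i\rangle|/\epsilon$.

Expand each summand of (4). A monomial is indexed by a set $S$ of edges carrying $\xi$ and a set $T$ of nodes carrying $\zeta$. Its coefficient has norm at most $C\tau^{-\#S}\epsilon^{-\#T}$.

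Let $d$ be the number of nodes that lie in $T$ or are endpoints of $S$. There are $O(n^d)$ such monomials, and each occurs in a fraction $O(n^{-d})$ of the tuples. The four edges of a tuple form a cycle when directions are ignored. So $\#S\le d-1$ unless $S$ is the whole cycle. The contributions to the bound in Lemma 4 are therefore at most constants times

$$
q\delta^2\quad(d=1),\qquad q\delta^2(q^2\sigma^2)^{d-1}\quad(d\ge2,\text{ no cycle}),\qquad q^8\delta^2\sigma^6\tau^{-2}\quad(\text{cycle}).
$$

By (9), the total is $O(q\delta^2)$, and the terms with $d\ge2$ total $O(q^3\delta^2\sigma^2)$.

In $\tilde G$, each tuple contributes its four versions with one true attribute, minus three times its fully noisy version. The monomial $(S,T)$ is thus multiplied by $(4-\#T)-3=1-\#T$. A monomial with $d=1$ has $S=\varnothing$ and $\#T=1$, so it cancels. Consequently

$$
\|\hat G-E\hat G\|_q\le C\delta\sqrt q,\qquad\|\tilde G-E\tilde G\|_2\le C\delta\sigma. \tag{12}
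$$

**Step 3: fluctuations of $R_v$.** Now $v\notin T$. Let $d$ count only the nodes other than $v$. Again there are $O(n^d)$ monomials, and each occurs in a fraction $O(n^{-d})$ of the tuples containing $v$.

The terms with $d=1$ form a sum over $j\ne v$ of independent centered functions of $(\xi_{vj},\xi_{jv},\zeta_j)$. Each has sub-Gaussian norm at most $C/(n\tau\epsilon)$. Their sum has $L^q$ norm at most $C\sigma\sqrt q$.

For $d\ge2$ we have $\#S\le d$, except for the cycle, where $d=3$ and $\#S=4$. Lemma 4 and (9) bound the squared norm of these terms by

$$
C(q^4\sigma^4+q^6\sigma^6+q^7\sigma^6\tau^{-2})\le Cq\sigma^2 .
$$

Hence

$$
\|R_v-ER_v\|_q\le C\sigma\sqrt q. \tag{13}
$$

**Step 4: uniformity in $b$.** Apply (12) and (13) to each tensor in the series (3). By Lemma 1,

$$
\sum_m\frac{(1+|m|_1)(1+M)^{|m|_1}}{m!}\,|f_{m+e_t}|<\infty .
$$

By the triangle inequality, (12) and (13) therefore hold with $\sup_b$ inside the norms, and also for first derivatives in $b$. In particular, set $\Delta=\hat G-G$ and $Y=\sup_b\{|\Delta(b)|+|\nabla\Delta(b)|\}$. Then $\|Y\|_q\le C\delta\sqrt q$.

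**Step 5: the estimator.** By (10) and the definition of $\check\gamma$, we have $|\check\gamma-\gamma|\le2Y/c_1$. Together with (11), Step 4 and $\delta\le\sigma$, this gives $\|R_v(\check\gamma)\|_q\le C\sigma\sqrt q$.

Choose an even $q\in[\log n,\log n+2]$. For large $C_1$, Markov's inequality and a union bound show that some node clips with probability at most $n^{-2}$. The estimator is bounded, so this event contributes $O(n^{-2})$ to the mean squared error.

Let $N$ be four times the average of the Laplace noise vectors, and put $\Lambda=\tilde G(\check\gamma)-G(\check\gamma)+N$. Then

$$
\|\Lambda\|_2\le C\delta\sigma+\frac{CB}{\epsilon\sqrt n}\le C\delta\sigma\sqrt{\log n}.
$$

When no node clips, the vector in (5) equals $G(b)+\Delta(b)-\Delta(\check\gamma)+\Lambda$. Comparing its norms at $\hat\gamma$ and $\gamma$ gives

$$
c_1|\hat\gamma-\gamma|\le2|\Lambda|+2Y|\check\gamma-\gamma|+Y|\hat\gamma-\gamma| .
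$$

If $Y\le c_1/2$, this implies $|\hat\gamma-\gamma|\le C(|\Lambda|+Y^2)$. If $Y>c_1/2$, the same inequality holds by boundedness. Finally, $\|Y^2\|_2\le C\delta^2\le C\delta\sigma$. ∎

### A.6 Proofs of the propositions

*Proposition 1.* By Section A.4, there is an attribute vector with $x_{i1}\in\{0,1\}$ for which the least eigenvalue in (2) is at least $0.9$. Take $\alpha=\beta=0$ and $\gamma=(M/2,0,\dots,0)$.

Put $t=\frac15\min\{1/(\epsilon\sqrt n),1\}$. Form a second parameter by multiplying every $x_{i1}$ by $1-t$ and dividing $\gamma_1$ by $1-t$. Both parameters lie in $\Theta$ and give the same law of the network. The Kullback–Leibler divergence between the attribute releases is at most $n\epsilon^2t^2/2\le1/50$, while the values of $\gamma_1$ differ by at least $Mt/2$. Le Cam's two-point inequality finishes the proof. ∎

*Proposition 2.* Let $\pi_{ij}$ denote the log-odds. Maximize $\sum_{i\ne j}\{\hat a_{ij}\pi_{ij}-\log(1+e^{\pi_{ij}})\}$ over all of $\Theta$, including the attributes. Let $d$ be the error in the log-odds array. Strong concavity gives

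$$
c|d|^2\le\sum_{i\ne j}d_{ij}(\hat a_{ij}-\mu_{ij}).
$$

The array $d$ lies in one of $2^n$ fixed subspaces of dimension at most $2n+2$. Hoeffding's inequality on $1/2$-nets of their unit spheres gives $E|d|^2\le Cn/\tau^2$. Taking four-node differences,

$$
E\operatorname{avg}_I(\hat\gamma\hat D_I-\gamma D_I)^2\le C/(n\tau^2).
$$

It remains to bound this average below by $c(\hat\gamma-\gamma)^2$. With attributes coded as $s_i=\pm1$, we have $D_I=(s_i-s_k)(s_j-s_l)\in\{0,\pm4\}$, and likewise for $\hat D_I$.

Suppose $\gamma\hat\gamma\ge0$ and, by symmetry, $|\gamma|\ge|\hat\gamma|$. Then $|\hat\gamma\hat D_I-\gamma D_I|\ge|D_I||\hat\gamma-\gamma|$, and (2) applies.

Suppose instead $\gamma\hat\gamma<0$. If repeated indices are allowed, the average of $D_I\hat D_I$ is a square. Hence $\operatorname{avg}_ID_I\hat D_I\ge-C/n$. Expanding $(\hat\gamma\hat D_I-\gamma D_I)^2$ and using (2) for both designs gives the claim. ∎

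### A.7 Proof of Theorem 3

For fixed $h$ we have $\gamma=O(1/(n\epsilon^2))$, so $n\gamma^2\to0$.

**Part (i).** Take $u=-\bar z+z_0/2$, so the log-odds are $\theta_{ij}+\gamma k(x_i,x_j)$. Replace each edge probability by its linearization

$$
\mu(\theta_{ij})+\gamma\mu'(\theta_{ij})k(x_i,x_j).
$$

The Kullback–Leibler divergence between the original and linearized laws is $O(n^2\gamma^4)=o(1)$. Limit laws are therefore unchanged.

The linearized model has the form in Lemma 3, with $\lambda_{ij}=\gamma\mu'(\theta_{ij})/\sqrt{V(\theta_{ij})}$. Here $\sum\lambda_{ij}^2=\gamma^2\mathcal I_n$ and $\eta\le Ch^2$. For small $h$, we obtain

$$
\limsup_n\|L-1\|_2\le|h|+Ch^2 .
$$

Let $X$ have the limit law of a regular estimator. Then $r_n\hat\gamma$ converges in law to $X+h$ under $P_{h,u}$. For bounded continuous $\varphi$, Cauchy–Schwarz and passage to the limit give

$$
|E\varphi(X+h)-E\varphi(X)|\le(|h|+Ch^2)\{\operatorname{Var}\varphi(X)\}^{1/2}.
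$$

If $EX^2<\infty$, let $\varphi$ run through truncations of the identity. This yields $|h|\le(|h|+Ch^2)(\operatorname{Var}X)^{1/2}$. Letting $h\to0$ proves (i).

**Part (ii).** Constants may now also depend on $h$ and $u$. Put $s_i=\mathbf 1\{x_i\in S_n\}-\nu(S_n)$. Then $Es_i=0$, $E(\hat s_i\mid x,\hat A)=s_i$, and $\epsilon|\hat s_i|\to1$ uniformly.

*The sum in (7) at the true $\theta_{ij}$.* Split it as

$$
\sum_{i\ne j}\hat s_i\hat s_j\frac{\mu'(\theta_{ij})}{V(\theta_{ij})}(\hat a_{ij}-\mu_{ij})
+\sum_{i\ne j}\hat s_i\hat s_j\frac{\mu'(\theta_{ij})}{V(\theta_{ij})}\{\mu_{ij}-\mu(\theta_{ij})\}. \tag{14}
$$

Given $(x,\hat s)$, the first sum has independent centered terms of size $O(\epsilon^{-2})$ and total variance $(1+o(1))\epsilon^{-4}\mathcal I_n$. By Lindeberg's theorem, after division by $\epsilon^{-2}\sqrt{\mathcal I_n}$ it converges in law to $N(0,1)$.

For the second sum, note that

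$$
E\big[s_is_j\{z(x_i,x_j)+u(x_i)+u(x_j)\}\big]=\kappa_n .
$$

Its mean is thus $\gamma\mathcal I_n(\kappa_n+o(1))$. Terms with disjoint indices are independent, so its variance is at most $C\gamma^2(n^3\epsilon^{-2}+n^2\epsilon^{-4})$. The second sum is therefore $\gamma\kappa_n\mathcal I_n+o_p(n/\epsilon^2)$.

*The effect of estimating $\theta_{ij}$.* Write $\hat\theta_{ij}-\theta_{ij}=d_i+d_j'$ with $\sum_jd_j'=0$. Then

$$
\sum_{i\ne j}(d_i+d_j')^2\ge(n-2)(|d|^2+|d'|^2).
$$

Strong concavity gives

$$
cn(|d|^2+|d'|^2)\le\sum_{i\ne j}(d_i+d_j')\{\hat a_{ij}-\mu(\theta_{ij})\}.
$$

Each row or column sum of the residuals has second moment $O(n+n^2\gamma^2)=O(n)$. By Cauchy–Schwarz, $|d|+|d'|=O_p(1)$. In particular, $\hat{\mathcal I}_n/\mathcal I_n\to1$ in probability.

Let $N_{ij}=\ell(\hat a_{ij},\hat\theta_{ij})-\ell(\hat a_{ij},\theta_{ij})$, with $N_{ii}=0$. Its Frobenius norm satisfies $|N|=O_p(\sqrt n)$. Given $(x,\hat A)$, the variables $\hat s_i-s_i$ are independent and centered with variance $O(\epsilon^{-2})$. Hence

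$$
\hat s^\top N\hat s=s^\top Ns+O_p\big(n/\epsilon+\sqrt n/\epsilon^2\big).
$$

With $\dot\ell_{ij}=\partial_t\ell(\hat a_{ij},\theta_{ij})$, Taylor's formula gives

$$
s^\top Ns=\sum_{i\ne j}s_is_j(d_i+d_j')\dot\ell_{ij}+O_p(n).
$$

Each $\dot\ell_{ij}$ is affine in $\hat a_{ij}$. It is thus the sum of a bounded nonrandom number, a term of size $O(\gamma)$, and a bounded term that is centered and independent across pairs given $x$. It follows that $\sum_{j\ne i}s_j\dot\ell_{ij}$ and $\sum_{i\ne j}s_i\dot\ell_{ij}$ have second moments $O(n)$. Cauchy–Schwarz now yields $s^\top Ns=O_p(n)$.

Since $\epsilon\to0$, we conclude that $\hat s^\top N\hat s=o_p(n/\epsilon^2)$. Substituting this and (14) into (7) proves (ii). ∎

## References

[1] B. S. Graham. An econometric model of network formation with degree heterogeneity. *Econometrica* 85, 2017.

[2] T. Yan, B. Jiang, S. E. Fienberg and C. Leng. Statistical inference in a directed network model with covariates. *J. Amer. Statist. Assoc.* 114, 2019.

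[3] V. Karwa and A. Slavković. Inference using noisy degrees: differentially private β-model and synthetic graphs. *Ann. Statist.* 44, 2016.

[4] T. Yan. Directed networks with a differentially private bi-degree sequence. *Statist. Sinica* 31, 2021.

[5] J. Chang, Q. Hu, E. D. Kolaczyk, Q. Yao and F. Yi. Edge differentially private estimation in the β-model via jittering and method of moments. *Ann. Statist.* 52, 2024.

[6] B. Mandal and S. Nandy. Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

[7] T. Yan. Differentially private analysis of networks with covariates via a generalized β-model. arXiv:2311.10279.

[8] J. Luo, H. Qin and Z. Xu. Differential privacy statistical inference for a directed network model with covariates. arXiv:2312.04903.

[9] T. A. Rutter, Y. Liu and M. A. Rahimian. Differential privacy for network connectedness indices. arXiv:2603.15609.

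[10] J. Bell, A. Bellet, A. Gascón and T. Kulkarni. Private protocols for U-statistics in the local model and beyond. *AISTATS*, 2020.

[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon. On computing pairwise statistics with local differential privacy. *NeurIPS*, 2023.

[12] K. B. Charbonneau. Multiple fixed effects in binary response panel data models. *Econom. J.* 20, 2017.

[13] K. Jochmans. Semiparametric analysis of network formation. *J. Bus. Econom. Statist.* 36, 2018.

[14] J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 2018.

[15] C. Butucea, A. Rohde and L. Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51, 2023.

[16] P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* 17, 2016.

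[17] J. C. Duchi and F. Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. arXiv:1806.05756.

[18] P. Kairouz, S. Oh and P. Viswanath. Secure multi-party differential privacy. *NeurIPS*, 2015.

[19] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

[20] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.

[21] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997, Chapter 5.
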